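# The sharp threshold for contractive cycles of switched linear systems with independent random switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle in the transition digraph of a discrete-time switched linear system is contractive if the decay rates along it outweigh the switching costs. Repeating such a cycle stabilizes the system. For randomly weighted digraphs of large minimum outdegree $d$, Kundu, Balachandran and Chatterjee obtained one whenever the mean decay rate exceeds the mean cost. We determine how far this requirement can be lowered when the costs are independent. Suppose that the costs are uniform on $[a,a+b]$ and that the subsystems are stable with a common decay rate. As $d\to\infty$, the least rate that yields a contractive cycle with high probability on every finite digraph of minimum outdegree $d$ is
$$a+\frac{b}{ed}\Big(1+\frac{\pi^2}{2\ln^2 d}+O\Big(\frac{\ln\ln d}{\ln^3 d}\Big)\Big).$$
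No bound on the number of subsystems is needed. In a window of width of order $b/d$ above this threshold, we find the logarithm of the worst failure probability up to a polylogarithmic factor, and show that the complete digraph is extremal to this accuracy. The existence result extends to a class of light-tailed cost distributions and to independent random decay rates of small spread.

## 1 Introduction

A *switched system* evolves according to one member of a family of subsystems at a time, and a *switching signal* decides which. When only some transitions are permitted, the signal is a walk on a digraph. Kundu and Chatterjee [14] use Lyapunov-like functions to attach a decay rate to each stable vertex and a cost to each edge. A cycle on which decay outweighs cost is called *contractive*, and it generates a stabilizing periodic signal.

Kundu, Balachandran and Chatterjee [13] ask how likely such a cycle is to exist. Their only structural hypothesis is that every vertex has at least $d$ stable outneighbours. If the weights are bounded and the mean decay rate exceeds the mean cost, they find a cycle that is contractive with probability $1-e^{-\Omega(d)}$. This approach is developed in [3] and carried over to nonlinear systems in [12].

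The cycle in [13] is chosen without looking at the weights, so their condition need not be close to necessary. This article answers two questions for independent costs:

(a) How small can the decay rate be if a large minimum outdegree is still to force a contractive cycle?

(b) Which digraphs are the worst, and how likely are they to have no contractive cycle?

For costs uniform on $[a,a+b]$ and a common decay rate $\beta$, the condition of [13] reads $\beta>a+b/2$. Our answers in this case, for large $d$, are the following.

- Let $\beta=a+\frac{b}{ed}\big(1+\frac{\pi^2}{2L^2}\big)$, where $L$ lies between a large constant and $\ln d$. Every finite digraph of minimum outdegree $d$ has a contractive cycle, except with probability at most $3\exp(-de^{-L}/\ln^{60}d)$ (Theorem 3).
- At the same $\beta$, the complete digraph of outdegree $d$ fails with probability at least $\exp(-3L^5de^{-L})$. For $L=\ln d+10\ln\ln d$, an explicit digraph of outdegree $d$ fails with probability tending to one (Theorem 9 and Corollary 10).

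The closest probabilistic results concern complete graphs and digraphs on $n$ vertices with unit exponential weights. The constant $1/e$ goes back to Aldous [2]; see [7, 1] for long paths of small average weight. Mathieu and Wilson [15] proved that the minimum mean weight of a cycle is, with high probability, at most $(en)^{-1}\big(1+(\pi^2+o(1))/(2\ln^2n)\big)$. Ding, Sun and Wilson [8] showed that this is the correct value, with relative error $O(\ln^{-3}n)$, on the event that the minimum exceeds $1/(en)$. The term $\pi^2/(2\ln^2 n)$ is a correction of Brunet–Derrida type [6, 4].

Theorem 3 extends the bound of [15] from the complete digraph to all digraphs of given minimum outdegree, and Theorems 3 and 9 add matching tail estimates. On the complete digraph itself, [8] locates the typical value more precisely than we do, by a factor $\ln\ln d$. Replacing completeness by a minimum degree condition is a theme of [10], which treats long paths and cycles in random subgraphs of undirected graphs.

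The existence proofs in [15, 8] use second moment counts of cycles in the complete graph. An outdegree condition supplies no such counts. It also allows arbitrarily many vertices, so regions with very bad weights may occur and every cycle may have to cross them. The main new ingredient is a deterministic lemma (Lemma 8). It produces a closed walk made of few pieces, along each of which failed local searches overlap so little that their probabilities can be multiplied.

We formulate the two problems in §2 and solve them in §3 and §4. Examples follow in §5 and open questions in §6. All proofs are collected in §7.

**Notation.** Digraphs are finite and have no parallel edges. Paths and cycles are directed and repeat no vertex. For a walk $W$, $|W|$ is its number of edges, and $X(W)$ is the sum of an edge function $X$ along $W$. Both count repetitions.

## 2 Preliminaries

### 2.1 The family and its weighted digraph

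Consider
$$x(t+1)=A_{\sigma(t)}x(t),\qquad t=0,1,2,\dots, \tag{1}$$
where $\sigma$ takes values in a finite set $\mathcal P$. Let $\mathcal P_S\neq\emptyset$ index the Schur stable subsystems, and let $G$ be the digraph of admissible transitions. As in [13, 14], positive definite matrices $P_i$ are given, and the functions $V_i(x)=x^\top P_ix$ satisfy
$$V_i(A_ix)\le\lambda_iV_i(x),\qquad V_j(x)\le\mu_{ij}V_i(x)\quad\text{for each edge }(i,j),$$
with $0<\lambda_i<1$ for $i\in\mathcal P_S$. The *cost* of an edge is $w(i,j)=\ln\mu_{ij}$. The *decay rate* of a stable vertex is $w(i)=-\ln\lambda_i$.

A closed walk $W=(j_0,\dots,j_\ell=j_0)$ in $\mathcal P_S$ is *contractive* if
$$\overline\Xi(W):=\sum_{t=0}^{\ell-1}\big(w(j_t,j_{t+1})-w(j_t)\big)<0 .$$
One traversal of $W$ multiplies $V_{j_0}$ by at most $e^{\overline\Xi(W)}$, so repeating a contractive walk makes (1) globally asymptotically stable. Every closed walk splits into cycles, and hence a contractive closed walk contains a contractive cycle [13]. A self-loop at a stable vertex makes stabilization trivial, so we assume there is none.

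### 2.2 The probabilistic result of [13]

**Theorem 1** ([13]). *Suppose that every vertex has at least $d$ outneighbours in $\mathcal P_S$. Let all weights be independent, with $w(j)\in(0,B]$ of mean $\beta$ and $w(i,j)\in[-A,A]$ of mean at most $\alpha<\beta$. Then a contractive cycle exists with probability at least*
$$1-\exp\Big(-\frac12\Big(\frac{\beta-\alpha}{A+B}\Big)^2d\Big).$$

The martingale proof in [13] uses only bounds on conditional means. In that generality $\beta>\alpha$ cannot be relaxed, as constant weights show. We have stated the independent case, in which the fluctuations of the costs can be exploited.

**Problem A.** *For independent costs, which decay rates guarantee a contractive cycle with high probability on every digraph of minimum outdegree $d$?*

**Problem B.** *Can the resulting rate, or the resulting probability, be improved?*

## 3 Solution A

**Definition 2.** Let $a\ge0$, $b>0$ and $M\ge1$. The costs are *$(a,b,M)$-regular* if $w(i,j)=a+b\,\xi_{ij}$ on the edges within $\mathcal P_S$, where the $\xi_{ij}\ge0$ are independent and, for all $x\ge0$,
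$$\mathsf P(\xi_{ij}\le x)\ge x-Mx^2,\qquad \mathsf P(\xi_{ij}>x)\le e^{-x/M}. \tag{2}$$

The uniform law on $[0,1]$ and the unit exponential law satisfy (2) with $M=1$. More generally, take a bounded cost distribution with left endpoint $a\ge 0$ whose density $f$ is positive and Lipschitz near $a$. It is regular with $b=1/f(a)$ and some $M$.

Put
$$\beta_d(L):=a+\frac{b}{ed}\Big(1+\frac{\pi^2}{2L^2}\Big).$$
Throughout, $L_0$ is a sufficiently large absolute constant.

**Theorem 3.** *For every $M\geq 1$ there is $d_0$ such that the following holds for $d\ge d_0$, $L_0\le L\le\ln d$ and $R\ge1$. Suppose that*

- *every vertex of $\mathcal P_S$ has at least $d$ outneighbours in $\mathcal P_S$;*
- *the costs are $(a,b,M)$-regular;*
- *the decay rates are independent of each other and of the costs, each has mean at least $\beta_d(L)$, and each takes values in an interval of length at most $Rb/d$.*

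*Then*
$$\mathsf P(\text{no contractive cycle})\le3\exp\Big(-\frac{d\,e^{-L}}{R^2\ln^{60}d}\Big).$$

Deterministic decay rates correspond to $R=1$. We have not optimized the exponent $60$.

**Remark 4.** Once a contractive cycle exists, a negative cycle algorithm finds one, as explained in [13]. This requires reading the weights, which the randomized algorithm of [13] avoids. For uniform costs and a common rate $\beta$, however, a cycle chosen independently of the costs has $\mathsf E[\overline\Xi(W)/|W|]=a+b/2-\beta$. This is close to $b/2$ at $\beta=\beta_d(L)$.

The proof has two ingredients: a local search for paths of small cost, and a way of closing these paths up.

### 3.1 Algorithm to design paths of small cost

For $0<\omega\le1/10$ define
$$\gamma=\frac{\arctan\omega}{\omega},\quad \rho=e^{-\gamma}\sqrt{1+\omega^2},\quad H=\frac\pi\omega-\gamma,\quad \psi(x)=e^{x-H}\,\frac{\sin\omega x}{\sin\omega\gamma}. \tag{3}$$
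Functions of this shape are standard for branching processes with absorption [5]. The corresponding eigenproblem for exponential steps is analysed in [8]. We need the following properties.

**Lemma 5.**

1. *We have $0.99\le\gamma\le1$, $\ 1/3\le\gamma\rho\le\rho\le1/2$, and $e\gamma\rho=1+\omega^2/2+O(\omega^4)$.*
2. *We have $0\le\psi\le1$ on $[0,H+\gamma]$. On $[\gamma,H]$ we have $\psi(x)\ge e^{x-H}$, with equality at both ends.*
3. *For $0\le x\le H$ we have $\rho\int_0^x\psi(x+\gamma-t)\,dt=\psi(x)$.*

Keep exactly $d$ edges from each stable vertex into $\mathcal P_S$, and discard the rest of $G$. Let $N=de^{-L}/\ln^{60}d$. Theorem 3 is trivial for $N<1$, so assume $N\ge1$. Set
$$\omega=\frac{\pi}{L+2},\quad\delta=\frac1{\lceil\ln^3d\rceil},\quad q=\delta^{-8},\quad k=\lfloor\delta^{10}de^{-L}\rfloor,\quad r=k\delta^{-3}. \tag{4}$$
Since $\delta^{10}de^{-L}=(1-o(1))N\delta^{-10}$, for large $d$ we have
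$$k\ge Nq\ge q\ge H .$$

The input to the search consists of auxiliary edge weights $Y_{vz}\in[0,\infty]$ and, for each vertex $u$, a set $S(u)$ of $k$ outneighbours, called the *seeds* of $u$. The search is depth-first and exposes one edge at a time, as in [11].

**Algorithm 6** (search from $u$).

**Step 1.** Mark $u$ and all its seeds. The current path consists of $u$ alone.

**Step 2.** Let $v$ be the last vertex of the current path.

- If $v=u$, append a seed not yet used and give it the *value* $q$.
- If $v\ne u$ and some unexamined edge $(v,z)$ has $z$ unmarked, *examine* the first such edge in a fixed order.
  - If $v\in S(u)$, accept $z$ when $Y_{vz}\le q/\rho$, and give it the *level* $x(z)=H$.
  - If $v\notin S(u)$, accept $z$ when $Y_{vz}\le x(v)$, and give it the level $x(z)=\min\{H,\ x(v)+\gamma-Y_{vz}\}$.

  An accepted vertex $z$ is marked, appended to the path, and given the value $\psi(x(z))$.
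- Otherwise declare $v$ *finished* and remove it from the path. It stays marked.

**Step 3.** If the path has $r$ edges, stop and call $u$ *successful*. If the finished vertices have total value at least $kq$, stop and call $u$ *stuck*. Otherwise return to Step 2.

The seeds have total value $kq$, so the search stops before it needs more of them. All levels lie in $[\gamma,H]$.

Define the set $D(u)$ of *destinations* of $u$ as follows. If $u$ is successful, $D(u)$ contains only the last vertex of the final path. If $u$ is stuck, $D(u)$ contains every vertex that was ever appended. For stuck $u$, let $\nu_u$ be the probability measure on the finished vertices that is proportional to their values. It is supported in $D(u)$.

**Lemma 7.** *Let $d$ be large and fix the seeds. Let the $Y_{vz}$ be independent, with density $(1+5\delta)\rho/d$ on $[0,q/\rho]$ and their remaining mass at $+\infty$. For any fixed vertices $u_1,\dots,u_s$, the event*
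$$u_1,\dots,u_s\text{ are stuck, and }\ \nu_{u_i}\Big(\bigcup_{j>i}D(u_j)\Big)\le\delta\ \text{ for all }i \tag{5}$$
*has probability at most $\exp(-s\delta^2kq/2)$.*

### 3.2 Closing up the paths

A *route* is a nonempty sequence $Q=(u_1,\dots,u_m)$ with $u_{i+1}\in D(u_i)$ for $i<m$. It is *closed* if also $u_1\in D(u_m)$. Its *footprint* $F(Q)$ is the union of the sets $D(u_i)$ over its stuck terms; the empty sequence has empty footprint. The route is *fresh* if
$$\nu_{u_i}\big(F(u_{i+1},\dots,u_m)\big)\le\delta\quad\text{whenever }u_i\text{ is stuck}.$$
Thus the stuck terms of a fresh route satisfy (5). Initial segments of fresh routes are fresh.

**Lemma 8.** *Let $1/\delta\ge10$ be an integer. On a finite nonempty set, let there be given nonempty subsets $D(u)$, an arbitrary set of stuck elements, and a probability measure $\nu_u$ on $D(u)$ for each stuck $u$. Then some closed route is a concatenation of at most $\delta^{-2}$ fresh routes.*

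The bound does not depend on the size of the set. This is what makes Theorem 3 uniform in the number of subsystems.

## 4 Solution B

In this section all subsystems are stable with the same decay rate $\beta$, and the costs are independent and uniform on $[a,a+b]$.

**Theorem 9.** *Let $G$ have $n$ vertices, all outdegrees at most $d$, and no cycle of length less than $g$. If $L_0\le L\le d$ and $\beta\le\beta_d(L)$, then*
$$\mathsf P(\text{no contractive cycle})\ge\exp\Big(-L^5n\Big(e^{-L}+\frac{e^{-g/L^3}}{d}\Big)\Big).$$

We apply this to two digraphs. One is the complete digraph on $d+1$ vertices. The other is the *ring* $C_{g,d}$, which has $g$ cyclically arranged layers of $d$ vertices and all edges from each layer to the next.

Let $p_d(\beta)$ be the supremum of $\mathsf P(\text{no contractive cycle})$ over all finite digraphs of minimum outdegree at least $d$.

**Corollary 10.** *Let $L_-=\ln d-61\ln\ln d$ and $L_+=\ln d+10\ln\ln d$, and let $d\to\infty$.*

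1. *We have $p_d(\beta_d(L_-))\to0$ and $p_d(\beta_d(L_+))\to1$. The ring with $\lceil\ln^4d\rceil$ layers gives the second limit. Moreover,*
$$\beta_d(L_\pm)=a+\frac b{ed}\Big(1+\frac{\pi^2}{2\ln^2d}+O\Big(\frac{\ln\ln d}{\ln^3d}\Big)\Big).$$
2. *Uniformly for $L_0\le L\le L_-$,*
$$\ln\frac1{p_d(\beta_d(L))}=d\,e^{-L+O(\ln\ln d)}.$$
*The same estimate holds for the failure probability of the complete digraph on $d+1$ vertices.*

**Remark 11.** As in [13], the matrices $P_i$ are regarded as given. The lower bounds therefore concern the contractive cycle criterion. They do not assert that (1) cannot be stabilized by other means.

## 5 Examples

**Example 12** (independent costs occur in switched systems). Let $a\ge b$, and take any costs in $[a,a+b]$ on a digraph with $n$ vertices. Put $c(i,i)=0$, put $c(h,i)=w(h,i)$ for edges $(h,i)$, and put $c(h,i)=a$ otherwise. For arbitrary orthogonal matrices $U_i$ let
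$$P_i=\operatorname{diag}\big(e^{c(1,i)},\dots,e^{c(n,i)}\big),\qquad A_i=e^{-\beta/2}P_i^{-1/2}U_iP_i^{1/2}.$$
Then $A_i^\top P_iA_i=e^{-\beta}P_i$. The smallest admissible $\mu_{ij}$ has logarithm $\max_h\big(c(h,j)-c(h,i)\big)$. The term $h=i$ equals $w(i,j)\ge a$, and every other term is at most $b\le a$. Hence every outcome of the model of §4 is the weighted digraph of a switched linear system, with optimal constants $\lambda_i$ and $\mu_{ij}$.

**Example 13** (comparison with Theorem 1). Let the costs be uniform on $[1,2]$, with a common decay rate $\beta$. Theorem 1 requires $\beta>3/2$. By Theorem 3, $\beta=1+c/d$ suffices for every fixed $c>1/e$, with failure probability at most $\exp(-d^{1-o(1)})$. By Corollary 10, $c=1/e$ does not suffice. For fixed $0<\theta<1$ and
$$\beta=1+\frac1{ed}\Big(1+\frac{\pi^2}{2\theta^2\ln^2d}\Big),$$
the worst failure probability is $\exp(-d^{1-\theta+o(1)})$.

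**Example 14** (the side conditions). Some tail condition is needed in (2). The law $\mathsf P(\xi>x)=1/(1+\ln(1+x))$ satisfies the first inequality of (2) with $M=2$, but the minimum of $d^2$ independent copies has infinite mean. A cycle of $C_{g,d}$ crosses all $g$ gaps between layers equally often, so its mean cost is at least the average of the cheapest costs in the gaps. For fixed $d$ this average tends to infinity with $g$.

Some restriction on the spread of the decay rates is also needed. On the complete digraph with $a>0$, let $w(j)=a+b$ with probability $1/d$, and $w(j)=a$ otherwise. The mean $a+b/d$ exceeds $\beta_d(L)$. Yet with probability tending to $1/e$ all rates equal $a$, and then no cycle is contractive.

## 6 Conclusion

For independent uniform costs and a common decay rate, we found the rate at which a large minimum outdegree forces a contractive cycle, including its second-order term. We also estimated the worst failure probability just above it. The margin over the least possible cost drops from $b/2$ in [13] to $(1+o(1))\,b/(ed)$, and it cannot be lowered further.

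Two questions remain open. We do not know whether the factor $\ln\ln d$ in Corollary 10 can be removed, as it can for the complete digraph [8]. We also do not know whether an online algorithm that reads only weights near its current position attains the threshold on digraphs of unrestricted size.

## 7 Proofs of Main Results

**Proof of Lemma 5.** We have $1-\omega^2/3\le\gamma\le1$, which gives the numerical bounds. Also $\gamma e^{1-\gamma}=1+O((1-\gamma)^2)$, so
$$e\gamma\rho=\gamma e^{1-\gamma}\sqrt{1+\omega^2}=1+\omega^2/2+O(\omega^4).$$

The identity $\sin\omega x+\omega\cos\omega x=\sqrt{1+\omega^2}\,\sin\omega(x+\gamma)$ gives
$$\psi'(x)=\rho\,\psi(x+\gamma).$$
Integrating and using $\psi(0)=0$ proves part 3.

The function $\psi$ is nonnegative on $[0,H+\gamma]=[0,\pi/\omega]$. By the formula for $\psi'$, it increases on $[0,H]$ and decreases on $[H,H+\gamma]$. Finally, $\sin\omega x\ge\sin\omega\gamma$ on $[\gamma,H]$, with equality at both ends. In particular $\psi(H)=1$. This proves part 2. ∎

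**Proof of Lemma 7.** Write $\operatorname{val}(v)$ for the value of a vertex in the search under consideration.

*Step 1: finished vertices have most of their edges examined.* Every value is at least $\psi(\gamma)=e^{2\gamma-L-2}\ge e^{-L}/2$. Until the search stops, the finished vertices have total value less than $kq$. The number of marked vertices is therefore at most
$$1+k+r+2kqe^L\le3\delta^7d+2\delta^2d\le\delta d .$$
When a vertex is finished, each of its unexamined edges leads to a marked vertex. So at least $(1-\delta)d$ of its edges have been examined.

*Step 2: one search.* Fix a vertex $u$ and a vertex set $\Delta$, and condition on the weights of all edges with tail in $\Delta$. We claim that the conditional probability of
$$u\text{ is stuck and }\nu_u(\Delta)\le\delta \tag{6}$$
is at most $\varepsilon:=\exp(-\delta^2kq/2)$.

When the search from $u$ examines $(v,z)$, define the *gain* $\Gamma_{vz}\in[0,1]$ to be the value given to $z$ if $z$ is accepted, and $0$ otherwise. No edge is examined twice. Thus, if $v\notin\Delta$, the weight $Y_{vz}$ still has its original law given the history of the search.

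If $v$ is a seed, the conditional mean of the gain is $(1+5\delta)q/d$. If $v$ has level $x$, Lemma 5 shows that it is
$$\frac{(1+5\delta)\rho}{d}\int_0^x\psi\big(\min\{H,x+\gamma-t\}\big)\,dt\ \ge\ \frac{(1+5\delta)\psi(x)}d .$$
In both cases it is at least $(1+5\delta)\operatorname{val}(v)/d$.

For $0\le\Gamma\le1$, convexity gives $e^{-\delta\Gamma}\le1-(\delta-\delta^2/2)\Gamma$. Since $(1-\delta/2)(1+5\delta)\ge1+4\delta$, we obtain
$$\mathsf E\big[e^{-\delta\Gamma_{vz}}\mid\text{history}\big]\le\exp\big(-\delta(1+4\delta)\operatorname{val}(v)/d\big).$$
Consequently
$$\exp\Big(\delta\sum\Big[(1+4\delta)\frac{\operatorname{val}(v)}d-\Gamma_{vz}\Big]\Big) \tag{7}$$
is a supermartingale starting from $1$. Here the sum runs over the edges $(v,z)$ with $v\notin\Delta$ examined so far. The number of steps is bounded, so the final value of (7) has mean at most $1$.

Suppose that (6) holds, and let $\Psi\ge kq$ be the total value of the finished vertices. Those outside $\Delta$ have total value at least $(1-\delta)\Psi$. By Step 1, the terms $\operatorname{val}(v)/d$ in (7) sum to at least $(1-\delta)^2\Psi$. Every accepted vertex is finished or lies on the final path, so the gains sum to at most $\Psi+r\le(1+\delta)\Psi$. For small $\delta$,
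$$(1+4\delta)(1-\delta)^2-(1+\delta)\ge\delta/2 .$$
Hence the final value of (7) is at least $1/\varepsilon$, and Markov's inequality proves the claim.

*Step 3: several searches.* Let $\mathcal E_i$ be the event (5) for the sequence $u_i,\dots,u_s$, and let $\mathcal E_{s+1}$ be the sure event. For a fixed set $\Delta$, consider
$$\mathcal E_{i+1}\cap\Big\{\bigcup_{j>i}D(u_j)=\Delta\Big\}.$$
On this event the searches from $u_{i+1},\dots,u_s$ examine only edges with tail in $\Delta$. Changing the other weights does not change those searches. The event is therefore determined by the weights of the edges with tail in $\Delta$.

Applying Step 2 with $u=u_i$ and summing over $\Delta$ gives $\mathsf P(\mathcal E_i)\le\varepsilon\,\mathsf P(\mathcal E_{i+1})$. Thus $\mathsf P(\mathcal E_1)\le\varepsilon^s$. ∎

**Proof of Lemma 8.** For stuck $u$, call $y\in D(u)$ *returning for $u$* if some fresh route $Q$ starting at $y$ has $\nu_u(F(Q))>\delta$.

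*Case 1: every stuck $u$ has a destination $f(u)$ that is not returning for $u$.* For the other elements choose $f(u)\in D(u)$ arbitrarily. We show by induction on $m$ that every route $(u,f(u),\dots,f^{m-1}(u))$ is fresh.

A route with one term is fresh. Suppose that $Q=(f(u),\dots,f^{m-1}(u))$ is fresh. Putting $u$ in front adds a condition only if $u$ is stuck, and that condition is $\nu_u(F(Q))\le\delta$. It holds by the choice of $f(u)$.

A periodic orbit of $f$ is therefore a closed fresh route.

*Case 2: for some stuck $u$, every $y\in D(u)$ is returning.* For each such $y$ choose a fresh route $Q_y$ starting at $y$ with $\nu_u(F(Q_y))>\delta$. Draw $y_1,\dots,y_t$ independently from $\nu_u$, where $t=\delta^{-2}$. For each $i$, the probability that no $y_j$ with $j\ne i$ lies in $F(Q_{y_i})$ is at most $(1-\delta)^{t-1}$. Now
$$t(1-\delta)^{t-1}\le\delta^{-2}e^{\delta-1/\delta}<1 .$$
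So there is an outcome, together with a map $\tau$ of $\{1,\dots,t\}$ into itself, such that $y_{\tau(i)}\in F(Q_{y_i})$ for all $i$.

For each $i$ on a periodic orbit of $\tau$, cut $Q_{y_i}$ just after a term that has $y_{\tau(i)}$ as a destination. These initial segments are fresh, and there are at most $t$ of them. Concatenated in the order of the orbit, they form a closed route. ∎

**Proof of Theorem 3.** We use the reductions and parameters of §3.1, with $d$ large in terms of $M$.

*Step 1: splitting the costs.* Put
$$X_{uv}=\frac{d\,\xi_{uv}}{(1+7\delta)\rho}.$$
Let $Y_{uv}$ have the law in Lemma 7, and let $Z_{uv}$ be an independent exponential variable of rate $\delta\rho/d$. We check that $X_{uv}$ is stochastically dominated by $\min\{Y_{uv},Z_{uv}\}$.

For $0\le t\le\delta^2d$, the first inequality of (2) gives
$$\mathsf P(X_{uv}\le t)\ge(1-M\delta^2)(1+7\delta)\frac{\rho t}d\ge(1+6\delta)\frac{\rho t}d\ge\mathsf P(Y_{uv}\le t)+\mathsf P(Z_{uv}\le t).$$
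For $t>\delta^2d$, the second inequality of (2) gives
$$\mathsf P(X_{uv}>t)\le e^{-\rho t/(Md)}\le\Big(1-\frac{2q}d\Big)e^{-\delta\rho t/d}\le\mathsf P(Y_{uv}>t)\,\mathsf P(Z_{uv}>t).$$
The middle inequality holds because $q/d=o(\delta^2)$.

We may therefore couple, independently for different edges and independently of the decay rates, so that
$$X_{uv}\le\min\{Y_{uv},Z_{uv}\}.$$

Let $S(u)$ consist of the heads of the $k$ edges from $u$ with the smallest $Z$-weights, and let $T_u$ be the largest of these $k$ weights. The ranks of independent, identically distributed continuous variables are independent of their order statistics. So the family $(T_u)$, the family of seeds, and $Y$ are mutually independent.

Each $T_u$ is distributed as a sum of $k$ independent exponential variables, with rates $(d-i)\delta\rho/d\ge\delta/6$ for $0\le i<k$. Hence
$$\mathsf E\,e^{\delta T_u/12}\le2^k. \tag{8}$$

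For $y\in D(u)$, let $\Pi(u,y)$ be the current path at the moment when the search from $u$ appends $y$. It has between $1$ and $r$ edges, and exactly $r$ if $u$ is successful. Its first edge has $X$-weight at most $T_u$. Its second edge, if present, has $X$-weight at most $q/\rho\le3q$. Every later edge $(v,z)$ satisfies $X_{vz}\le Y_{vz}\le\gamma+x(v)-x(z)$. The levels telescope and $3q+H\le4k$, so
$$X(\Pi(u,y))\le\gamma\,|\Pi(u,y)|+T_u+4k. \tag{9}$$

Steps 2 and 3 prove the following.

*Claim. With probability at least $1-2e^{-k}$ there is a nonempty finite collection $\mathcal W$ of closed walks, determined by $(Y,Z)$, with the two properties below. Here $|\mathcal W|$ and $X(\mathcal W)$ denote its total length and total weight.*

- *$X(\mathcal W)\le(1+\delta)\gamma\,|\mathcal W|$.*
- *Each vertex is the tail of at most $2|\mathcal W|/r$ of its edges, counting repetitions.*

*Step 2: digraphs with many disjoint cycles.* Suppose that for some integer $\ell\ge r$ there are $d^{2\ell}$ vertex-disjoint cycles of length at most $\ell$. Independently, each has all its $Y$-weights at most $\gamma$ with probability at least $(3d)^{-\ell}$. The expected number of such cycles is at least $(d/3)^\ell\ge8r$.

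By Chernoff's bound, a sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. So there are at least $r$ such cycles with probability at least $1-e^{-r}$. They form a collection as in the Claim.

*Step 3: all other digraphs.* Suppose now that there is no such $\ell$. For each $\ell\ge r$, take a maximal family of vertex-disjoint cycles of length at most $\ell$. Its vertex set has at most $\ell d^{2\ell}$ elements. This set meets every cycle, and hence every closed walk, of length at most $\ell$.

A closed walk of length at most $\ell$, with a specified starting point, is determined by its length, a position at which it meets this set, the vertex at that position, and the successive edges from there. Therefore the number of vertex sequences that occur as subsequences of such walks is at most
$$\ell^2\cdot\ell d^{2\ell}\cdot d^\ell\cdot2^\ell\le d^{4\ell}. \tag{10}$$

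Let $(u_1,\dots,u_m)$ be a closed route given by Lemma 8, chosen by a fixed rule from $Y$ and the seeds. Let $W$ be the closed walk formed by the paths $\Pi(u_i,u_{i+1})$, with indices taken modulo $m$. Then $|W|\le mr$.

Suppose that more than $m/2$ terms of the route are stuck. One of its at most $\delta^{-2}$ fresh pieces then has at least $\delta^2m/2$ stuck terms. These terms satisfy (5), and they form one of the sequences counted in (10) with $\ell=mr$. Note that $\delta^4kq=r/\delta\ge r\ln^3d$. By Lemma 7 and a union bound, the probability of this situation is at most
$$\sum_{m\ge1}d^{4mr}\exp\Big(-\frac{m\delta^4kq}4\Big)\le\sum_{m\ge1}\exp\Big(-mr\Big(\frac{\ln^3d}4-4\ln d\Big)\Big)\le e^{-r}.$$

Outside this event at least $m/2$ terms are successful, so $|W|\ge mr/2$. The walk $W$ consists of $m$ paths, so each vertex is the tail of at most $m\le2|W|/r$ of its edges.

Let $\overline T=m^{-1}\sum_iT_{u_i}$. The route is independent of $(T_u)$, so (8) and convexity give $\mathsf E\,e^{\delta\overline T/12}\le2^k$. Hence
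$$\mathsf P(\overline T>24k/\delta)\le2^ke^{-2k}\le e^{-k}.$$
When neither exceptional event occurs, (9) gives
$$\frac{X(W)}{|W|}\le\gamma+\frac2r\Big(\frac{24k}\delta+4k\Big)\le\gamma+50\delta^2\le(1+\delta)\gamma .$$
As $r\ge k$, this proves the Claim with $\mathcal W=\{W\}$.

*Step 4: the decay rates.* Condition on the edge variables, and suppose that $\mathcal W$ exists. Let $\theta_j$ be the fraction of its edges with tail $j$. Then $\sum_j\theta_j=1$ and $\sum_j\theta_j^2\le2/r$.

Hoeffding's inequality [9] states that a sum of independent variables with ranges of lengths $c_j$ falls at least $t$ below its mean with probability at most $\exp(-2t^2/\sum_jc_j^2)$. Thus
$$\mathsf P\Big(\sum_j\theta_jw(j)\le\beta_d(L)-\frac{\delta b}{3d}\Big)\le\exp\Big(-\frac{r\delta^2}{9R^2}\Big)\le e^{-k/R^2}.$$
Outside this event, using $\gamma\rho\ge1/3$,
$$\frac{1}{|\mathcal W|}\sum_{W\in\mathcal W}\overline\Xi(W)\le a+\frac bd(1+7\delta)(1+\delta)\gamma\rho+\frac{\delta b}{3d}-\beta_d(L)\le\frac b{ed}\Big((1+10\delta)\,e\gamma\rho-1-\frac{\pi^2}{2L^2}\Big).$$
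With $\omega=\pi/(L+2)$, Lemma 5 gives
$$e\gamma\rho=1+\frac{\pi^2}{2L^2}-\frac{2\pi^2}{L^3}+O(L^{-4}).$$
Since $\delta\le L^{-3}$ and $2\pi^2>10$, the preceding bound is negative for $L\ge L_0$. So some walk in $\mathcal W$ is contractive, and it contains a contractive cycle.

The total failure probability is at most $2e^{-k}+e^{-k/R^2}\le3e^{-N/R^2}$. ∎

**Proof of Theorem 9.** We count paths confined to a strip, as in the first moment arguments of [7, 8], and then estimate the probability that all the relevant ones are absent.

Use (3) with $\omega=\pi/(L-1)$, so that $H\le L\le d$. Put $\eta=L^{-3}$ and
$$X_{uv}=\frac{d\,\xi_{uv}}{(1-\eta)^2\rho}.$$
By Lemma 5, $e\gamma\rho=1+\pi^2/(2L^2)+\pi^2/L^3+O(L^{-4})$. Hence $(1-\eta)^2e\gamma\rho\ge1+\pi^2/(2L^2)$ for $L\ge L_0$. Every contractive cycle $C$ therefore has $X(C)<\gamma|C|$.

*Step 1: witnesses.* For a walk whose successive weights are $t_1,\dots,t_m\ge0$, define the levels
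$$x_j=\gamma+\sum_{i\le j}(\gamma-t_i),\qquad0\le j\le m .$$
A path is *confined* if all its levels lie in $[\gamma,H]$. A *witness* is either

- a confined path whose last level exceeds $H-\gamma$, or
- a confined path together with an edge of weight at most $H$ that closes it into a cycle.

A witness has at least one edge. All its edges have weight at most $H$, because $x_j\ge\gamma$ implies $t_j\le x_{j-1}$.

Every cycle $C$ with $X(C)<\gamma|C|$ contains a witness for $X$. To see this, start $C$ at a point where the partial sums of $\gamma-X$ are smallest. All levels are then at least $\gamma$, and each step raises the level by at most $\gamma$. If some $x_j$ with $j<|C|$ exceeds $H-\gamma$, the first such index gives a witness of the first kind. Otherwise $C$ is a witness of the second kind.

*Step 2: counting witnesses.* Let the weights $Y_{uv}$ be independent and uniform on $[0,d/((1-\eta)\rho)]$, and let $K$ be the number of witnesses for $Y$.

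A confined path with last level $x$ has at most $d$ extensions by one edge, and an extension can be confined only if the new weight is at most $x$. By Lemma 5,
$$d\;\mathsf E\big[\psi(x+\gamma-Y_{uv})\,\mathbf 1\{Y_{uv}\le x\}\big]=(1-\eta)\psi(x).$$
Since $\psi\ge0$ on $[\gamma,H+\gamma]$, induction on $m$ gives
$$\mathsf E\sum_{\text{confined paths with }m\text{ edges}}\psi(x_m)\le n(1-\eta)^m\psi(\gamma). \tag{11}$$

A witness of the first kind has $\psi(x_m)\ge e^{-\gamma}$. By (11), their expected number is at most
$$n\eta^{-1}e^{2\gamma-H}\le nL^3e^{4-L}.$$

A witness of the second kind has $m\ge g-1$ and $\psi(x_m)\ge\psi(\gamma)$. The weight of its closing edge is independent of the path, and is at most $H$ with probability at most $L/d$. By (11), their expected number is at most
$$n\,\frac Ld\,\eta^{-1}(1-\eta)^{g-1}\le\frac{2nL^4}d\,e^{-g/L^3}.$$

For $L\ge L_0$ it follows that
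$$3\ln L\cdot\mathsf EK\le L^5n\big(e^{-L}+d^{-1}e^{-g/L^3}\big). \tag{12}$$

*Step 3: removing witnesses.* Select each edge independently with probability $\eta$. Set $X_{uv}=Y_{uv}$ if $Y_{uv}\le H$ and the edge is not selected. Otherwise draw $X_{uv}$ independently from its prescribed law conditioned to exceed $H$. The resulting variables are independent, and their density on $[0,H]$ is $(1-\eta)^2\rho/d$. So they have the prescribed law.

Every witness for $X$ is a witness for $Y$ with no selected edge. Given $Y$, pick one edge in each of its $K$ witnesses. All these edges are selected with probability at least $\eta^K$. In that case $X$ has no witness, so no cycle is contractive. By Jensen's inequality,
$$\mathsf P(\text{no contractive cycle})\ge\mathsf E\,\eta^K\ge\exp(-3\ln L\cdot\mathsf EK),$$
and (12) completes the proof. ∎

**Proof of Corollary 10.** Let $L_0\le L\le\ln d$. Apply Theorem 3 with $M=R=1$, and Theorem 9 to the complete digraph on $d+1$ vertices. Since $1/d\le e^{-L}$, both $p_d(\beta_d(L))$ and the failure probability of the complete digraph lie between
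$$\exp\big(-3L^5de^{-L}\big)\qquad\text{and}\qquad3\exp\big(-de^{-L}/\ln^{60}d\big).$$
For $L\le L_-$ we have $de^{-L}/\ln^{60}d\ge\ln d$. This proves part 2 and the first limit in part 1.

Now take $C_{g,d}$ with $g=\lceil\ln^4d\rceil$. It has $gd$ vertices, outdegree $d$, and no cycle shorter than $g$. For $L=L_+$, the exponent in Theorem 9 has absolute value
$$L_+^5\,g\,\big(\ln^{-10}d+d^{-1+o(1)}\big)=O(1/\ln d).$$
This proves the second limit. The expansion of $\beta_d(L_\pm)$ follows from $L_\pm=\ln d+O(\ln\ln d)$. ∎
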